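# Testing the Sample Path Regularity of Gaussian Processes along Curves and Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) with regular sample paths stays regular when it is pulled back to a curve or a surface. We study the converse, for arbitrary covariance kernels and every local Hölder space. Sample continuity is detected by $C^m$ curves for each finite $m$, but not by $C^\infty$ curves. Exact Hölder regularity is detected by $C^\infty$ surfaces but not by $C^\infty$ curves, in contrast with Boman's theorem for functions. The main tool is a square root law for Gaussian suprema: for every GP on a $d$-dimensional cube, a set with $s$-dimensional covering numbers carries any prescribed fraction below $\sqrt{s/d}$ of the expected supremum. The constant $\sqrt{s/d}$ is optimal.

## 1 Introduction

Da Costa, Pförtner, Da Costa and Hennig [7] characterise the Hölder regularity of GP sample paths through the covariance kernel, up to an arbitrarily small loss in the exponent. They stress that their criterion does not depend on the dimension. They also discuss how regularity passes to coordinate transformations and submanifolds [7, Sections 3.6.4 and 3.7]. Together these observations suggest a question: *if all low-dimensional pullbacks of a GP have a given regularity, must the GP have exactly that regularity?*

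For a single function the answer is classical: smooth curves detect continuity and every Hölder class. This does not settle the question for GPs, for two reasons.

1. The curve has to be chosen **from the kernel**, before the sample is drawn. Each curve has its own exceptional null set, so the deterministic theorems cannot be applied path by path.
2. A GP can be irregular because of a **very large number of small fluctuations**. A curve of prescribed smoothness may be able to visit only a vanishing proportion of them.

### 1.1 Summary of Contributions

Theorem 3.1 determines which dimension and smoothness of test maps suffice for each Hölder space. It contains the following statements.

**Corollary 1.1.** *Let $f$ be any centered GP on $\mathbb R^d$, $d\ge2$.*

- *Fix $m\in\mathbb N$. Then $f$ has continuous samples if and only if $f\circ c$ does for every $C^m$ curve $c$. This fails for $C^\infty$ curves.*
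- *For $n\ge1$, $f$ has $C^n$ samples if and only if it does along every $C^{n+1}$ surface. This fails for $C^{n+1}$ curves.*
- *For $n\ge0$ and $\gamma\in(0,1]$, $f$ has $C^{n,\gamma}_{\rm loc}$ samples if and only if it does along every $C^\infty$ surface. This fails for $C^\infty$ curves.*

The positive statements rest on the square root law, Theorem 3.2. The same law shows that some $C^1$ curve always retains a fraction $1/\sqrt d$ of the oscillation of a GP at a point, and this constant is optimal (Theorem 4.1).

### 1.2 Related Work

Itô and Nisio [10] showed that the oscillation of a GP is deterministic. Talagrand [22] characterised sample boundedness and continuity by majorizing measures, and Liu [15] recently gave a rate-distortion form of the bound on suprema. Almost-Hölder regularity is characterised in [2, 7]. Testing functions along curves goes back to Boman [3]; see also [14, 21]. We know of no earlier treatment of the corresponding problem for GPs.

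The closest results to Theorem 3.2 concern subsets that carry a Gaussian supremum. Talagrand [22] finds a nearly ultrametric subset carrying a universal fraction of it; see also Mendel and Naor [17]. De, Nadimpalli, O'Donnell and Servedio [8] and Nadimpalli [18] approximate the supremum using boundedly many points, after adding deterministic shifts. These results refer only to the canonical metric of the process. Theorem 3.2 uses no shifts, makes the subset small at every scale of a second, unrelated geometry, and has the optimal constant. For Brownian increments, the square root of a dimension appears in the theory of fast points [20, 12]. Theorem 3.2 shows that this law is the worst case over all GPs.

Our proofs borrow several ideas. Chatterjee [5] applied hypercontractivity to the location of a perturbed maximum. We combine this with soft covering [24], random tree codes [11] and a spine decomposition [16]. Lemma B.1 is a variant of the special curve lemma of [14]. Lemma C.1 adapts the counting of random points on regular curves in [1].

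## 2 Preliminaries

As in [7], $f\sim\mathcal{GP}(0,k)$ *has samples in* a function space if some construction of $f$ has all its paths there. For $\gamma\in(0,1]$, the space $C^{n,\gamma}_{\rm loc}$ consists of the $C^n$ functions whose derivatives of order $n$ are locally $\gamma$-Hölder, and $C^{(n+\gamma)^-}_{\rm loc}=\bigcap_{0<\epsilon<\gamma}C^{n,\epsilon}_{\rm loc}$. We set $C^{n,0}_{\rm loc}=C^n$.

**Definition 2.1.** The *width* of a centered GP $X$ on a set $T$, and the *oscillation* of a centered GP $f$ at a point $x$ of an open subset of Euclidean space, are
$$w_X(T)=\sup_{F\subset T\text{ finite}}\mathbb E\max_{t\in F}X_t,\qquad \operatorname{osc}_f(x)=\lim_{r\downarrow0}w_f(B(x,r)).$$

Both depend only on the kernel. We drop the subscript on $w$ when the process is clear.

We use three standard facts about GPs (see [4, 10]).

- **(G1)** An almost surely convergent, jointly Gaussian sequence converges in $L^2$. A GP with continuous samples has a continuous modification on its own probability space. It has samples in $C^{n,\gamma}_{\rm loc}$ if and only if this modification lies there almost surely.
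- **(G2)** (Fernique, Landau–Shepp.) The supremum of an almost surely bounded, countable Gaussian family has finite moments.
- **(G3)** (Itô–Nisio.) A centered GP has continuous samples if and only if its kernel is continuous and its oscillation vanishes everywhere.

We also use three regularity theorems on open sets.

- **(R1)** (Boman's theorem, Hölder form; see [21, Result 1.2].) Let $\gamma\in(0,1]$. If $g\circ c\in C^{n,\gamma}_{\rm loc}$ for every $C^\infty$ curve $c$, then $g\in C^{n,\gamma}_{\rm loc}$.
- **(R2)** (Bernstein; see [13, 19].) Let $\gamma\in(0,1)$ and $g\in C^n$. If each $\partial_i^ng$ is $\gamma$-Hölder in the variable $x_i$, locally uniformly in all variables, then $g\in C^{n,\gamma}_{\rm loc}$.
- **(R3)** ([7, Theorem 3.1].) Let $\gamma\in(0,1]$. Suppose that $K=\partial_x^\alpha\partial_y^\beta k$ exists and is continuous whenever $|\alpha|,|\beta|\le n$. Suppose also that for $|\alpha|=|\beta|=n$ and every $\epsilon\in(0,\gamma)$, locally uniformly in $x$,
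$$K(x+h,x+h)-K(x+h,x)-K(x,x+h)+K(x,x)=\mathcal O(|h|^{2\epsilon}).$$
Then $f\sim\mathcal{GP}(0,k)$ has samples in $C^{(n+\gamma)^-}_{\rm loc}$.

### 2.1 Setup

Throughout, $O\subset\mathbb R^d$ is open and nonempty, $d\ge2$, and $f\sim\mathcal{GP}(0,k)$ on $O$. No regularity of $k$ is assumed.

A *$(p,m)$-map* is a $C^m$ map $\varphi\colon U\to O$ with $U\subset\mathbb R^p$ open. We call it a *curve* if $p=1$ and a *surface* if $p=2$. As in Boman's theorem, it need not be an immersion. The pullback $f\circ\varphi$ is the centered GP with kernel $k(\varphi(\cdot),\varphi(\cdot))$.

## 3 Testing Hölder Regularity

**Definition 3.1.** The $(p,m)$-maps *detect* a regularity class $\mathcal F$ if the following holds for every centered GP $f$ on $O$: whenever $f\circ\varphi$ has samples in $\mathcal F(U)$ for every $(p,m)$-map $\varphi\colon U\to O$, the process $f$ has samples in $\mathcal F(O)$.

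For $\mathcal F=C^{n,\gamma}_{\rm loc}$ we take $m\ge n+1$. The opposite implication then holds by the chain rule.

**Theorem 3.1 (Tests for sample path regularity).** *Let $1\le p<d$, $n\in\mathbb N_0$, $\gamma\in[0,1]$, and $m\in\mathbb N\cup\{\infty\}$ with $m\ge n+1$. The $(p,m)$-maps detect $C^{n,\gamma}_{\rm loc}$ if and only if,*

1. *for $n=\gamma=0$: $\;m<\infty$;*
2. *for $n\ge1$ and $\gamma=0$: $\;p\ge2$ and $m<\infty$;*
3. *for $\gamma>0$: $\;p\ge2$ or $m=1$.*

The proof is in Appendix B. It needs sets that are thin enough to lie on a curve and still carry much of the width. The next theorem provides them. In our applications $D=d$, and $\mathcal P_j$ is induced by the dyadic cubes of side $2^{-j}$.

**Theorem 3.2 (Square root law).** *Let $0<s\le D$ and $0<\rho<\sqrt{s/D}$. There is $M=M(D,s,\rho)$ with the following property. Let $X$ be a centered GP on a finite set $T$. Let $\mathcal P_0=\{T\},\mathcal P_1,\mathcal P_2,\dots$ be successively finer partitions of $T$ with $|\mathcal P_j|\le2^{jD}$. Then there is a set $S\subset T$ that meets at most $M2^{js}$ cells of $\mathcal P_j$ for every $j$ and satisfies*
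$$w(S)\ge\rho\,w(T).$$
*No such $M$ exists for $\rho>\sqrt{s/D}$.*

The proof is in Appendix A. It does not use majorizing measures.

**Remark 3.1.** The partitions need not be related to the covariance in any way. Because $M$ does not depend on the process, we can apply the theorem in ever smaller cubes around a point and join the resulting sets by one curve.

### 3.1 Almost-Hölder Spaces

The distinctions in Theorem 3.1 disappear on the almost-Hölder scale of [7]. The following is a direct consequence of (R1) and (R3), proved in Appendix B.2.

**Proposition 3.1.** *For $n\in\mathbb N_0$ and $\gamma\in(0,1]$, the $C^\infty$ curves detect $C^{(n+\gamma)^-}_{\rm loc}$.*

### 3.2 Feature Kernels

The negative cases of Theorem 3.1 come from kernels with countably many smooth, disjointly supported features. In the first example the features are scattered, so that a smooth map meets few of them.

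**Proposition 3.2.** *For every $n\in\mathbb N_0$ there is a centered GP on $O$ that does not have $C^n$ samples, although its pullback by every $(p,\infty)$-map with $p<d$ does.*

In the second example the features are clustered, so that a $C^2$ curve has to slow down to meet many of them.

**Proposition 3.3.** *Let $n+\gamma>0$ and $m=\max(2,n+1)$. There is a centered GP on $O$ that does not have samples in $C^{n,\gamma}_{\rm loc}$, although its pullback by every $C^m$ curve does.*

Both are proved in Appendix C.

## 4 Discussion on Oscillation

The gap between finite $m$ and $m=\infty$ can be measured.

**Theorem 4.1 (Oscillation along curves).** *Let $x\in O$.*

1. *For every centered GP $f$ on $O$ and every $m\in\mathbb N$, there is a $C^m$ curve $c$ with $c(0)=x$ and*
$$\operatorname{osc}_{f\circ c}(0)\ge\frac{\operatorname{osc}_f(x)}{\sqrt{md}}.$$
2. *If $\operatorname{osc}_f(x)=\infty$, there is a $C^\infty$ curve $c$ with $c(0)=x$ and $\operatorname{osc}_{f\circ c}(0)=\infty$.*
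3. *There is a centered GP with continuous kernel and $\operatorname{osc}_f(x)=1$ such that, for every $m\in\mathbb N$ and every $C^m$ curve $c$ with $c(0)=x$,*
$$\operatorname{osc}_{f\circ c}(0)\le\frac1{\sqrt{1+m(d-1)}}.$$

*Proof.* Parts (1) and (2) are Lemma B.3, with $\lambda$ the inclusion of $O$ in $\mathbb R^d$. Part (3) is proved in Appendix C.1. ∎

For $m=1$ the bounds in (1) and (3) coincide. For $m\ge2$ they differ by a factor less than $\sqrt{d/(d-1)}$, and we do not determine the exact constant.

The guaranteed fraction of the oscillation thus decays like $m^{-1/2}$. A finite oscillation can be lost entirely on $C^\infty$ curves, while an infinite one cannot. Continuity asks that an oscillation vanish, whereas a Hölder condition asks that the supremum of some difference quotients be finite. This is why $m=\infty$ is allowed in Theorem 3.1 only when $\gamma>0$.

## 5 Conclusion

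For an arbitrary kernel, sample continuity is determined by one-dimensional pullbacks, and every exact Hölder class by two-dimensional ones. Theorem 3.1 says precisely how smooth the test maps may be. The underlying reason is that every Gaussian supremum is carried, up to the factor $\sqrt{s/d}$, by a set of dimension $s$.

# Appendix

## A Proof of Theorem 3.2

For optimality, fix $J$ and take $\lfloor2^{JD}\rfloor$ independent standard Gaussians. Let $\mathcal P_j=\{T\}$ for $j<J$, and let $\mathcal P_j$ consist of singletons for $j\ge J$. An admissible $S$ has $|S|\le M2^{Js}$, so $w(S)\le\sqrt{2\log(M2^{Js})}$. On the other hand, $w(T)\sim\sqrt{2\log 2^{JD}}$ as $J\to\infty$. Hence $\rho\le\sqrt{s/D}$ is necessary.

We turn to existence. Subtracting one variable $X_{t_0}$ from the whole process changes no width. So we may write $X_t=\langle v_t,G\rangle$, where $G$ is a standard Gaussian vector and $v_{t_0}=0$. Since $w(T)\ge\mathbb E\max(X_t,0)$ for every $t$,
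$$\sigma:=\max_t|v_t|\le\sqrt{2\pi}\,w(T).\tag{1}$$
Fix $\eta\in(\rho,\sqrt{s/D})$ and then $a\in(0,1/2]$ with $\eta^2(1+a)D<s$. Put $b=\eta^2a(1+a)$, so that $b<1$ and $Db<as$.

Choose $J\ge1$ with $2^{JD}\ge|T|$, and replace $\mathcal P_J$ by the partition into singletons. It suffices to meet the constraints for $j\le J$, because the last of these bounds $|S|$ and so implies the remaining ones.

**Step 1: a perturbed maximiser.** Let $G'=\eta G+\sqrt{1-\eta^2}\,G''$, where $G''$ is an independent copy of $G$. Let $\tau$ maximise $\langle v_t,G'\rangle$, with ties broken by a fixed order, and let $\mu$ be the law of $\tau$. For $A\subset T$ with $\mu(A)>0$ define
$$L_A=\frac{\mathbb P(\tau\in A\mid G)}{\mu(A)},\qquad L_t=L_{\{t\}}.$$
Sets of measure zero are omitted from now on. Since $\mathbb E[G\mid G']=\eta G'$,
$$\sum_t\mu(t)\,\mathbb E[L_tX_t]=\mathbb EX_\tau=\eta\,w(T).\tag{2}$$

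Nelson's hypercontractive inequality (see [9]) states that
$$\big\|\mathbb E[h(G')\mid G]\big\|_{1+a}\le\|h(G')\|_{1+\eta^2a}.$$
Applied to the indicator of $\{\tau\in A\}$, it gives
$$\mathbb EL_A^{1+a}\le\mu(A)^{-(1+a)\eta^2a/(1+\eta^2a)}\le\mu(A)^{-b}.$$
By concavity of $u\mapsto u^{1-b}$,
$$\sum_{A\in\mathcal P_j}\mu(A)\,\mathbb EL_A^{1+a}\le\sum_{A\in\mathcal P_j}\mu(A)^{1-b}\le2^{jDb}.\tag{3}$$

**Step 2: a random forest.** Let $M$ be a positive integer and $M_j=M2^{\lfloor js\rfloor}$. Take a forest with $M_j$ vertices at level $j=0,\dots,J$, in which each vertex of level $j<J$ has $M_{j+1}/M_j$ children.

We label the vertices at random, independently of $G$. Each root has label $T$. Given the labels up to level $j$, the vertices of level $j+1$ are labelled independently. A vertex whose parent has label $A$ receives the label $A'\in\mathcal P_{j+1}$, $A'\subset A$, with probability $\mu(A')/\mu(A)$.

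A vertex of level $j$ then has label $A\in\mathcal P_j$ with probability $\mu(A)$. Each leaf $u$ is labelled by a singleton $\{t_u\}$. The set $S=\{t_u:u\text{ a leaf}\}$ meets at most $M_j\le M2^{js}$ cells of $\mathcal P_j$.

**Step 3: a change of measure.** Put
$$Z=\frac1{M_J}\sum_uL_{t_u},\qquad H=\mathbb E[Z\log Z],\qquad F=\max_{t\in S}X_t.$$
We have $L_{t_u}\ge0$ and $F\ge X_{t_u}$, so (2) gives $\mathbb E[ZF]\ge\eta\,w(T)$.

Given the labels, $Z$ has mean one, and $F$ is a $\sigma$-Lipschitz function of $G$ with mean $w(S)$. For $\beta>0$, the variational formula for entropy and Gaussian concentration [6] give
$$\beta\,\mathbb E_G[Z(F-w(S))]\le\mathbb E_G[Z\log Z]+\log\mathbb E_Ge^{\beta(F-w(S))}\le\mathbb E_G[Z\log Z]+\frac{\beta^2\sigma^2}2.$$
Averaging over the labels, optimising in $\beta$ and using (1), we obtain
$$\mathbb E\,w(S)\ge\eta\,w(T)-\sigma\sqrt{2H}\ge\big(\eta-\sqrt{4\pi H}\big)\,w(T).\tag{4}$$

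**Step 4: the entropy is small.** Fix a leaf $u$, and let $A_0\supset\dots\supset A_J=\{t_u\}$ be the labels along its ancestral line. Condition on $G$ and these labels, and use the identity $L_A=\sum_{t\in A}\mu(t)L_t/\mu(A)$.

If a leaf $u'$ lies in another tree, $L_{t_{u'}}$ has conditional mean $L_T=1$. If the last common ancestor of $u$ and $u'$ is at level $j$, the conditional mean is $L_{A_j}$. There are at most $M_J/M_j$ such leaves, the case $j=J$ being $u'=u$. Therefore
$$\mathbb E[Z\mid G,A_0,\dots,A_J]\le1+\sum_{j=0}^J\frac{L_{A_j}}{M_j}.$$

For $y_j\ge0$ we have $\log(1+\sum_j y_j)\le a^{-1}\sum_j y_j^a$. With conditional Jensen, this gives
$$\mathbb E[L_{t_u}\log Z]\le\frac1a\sum_{j=0}^JM_j^{-a}\,\mathbb E\big[L_{A_J}L_{A_j}^a\big]=\frac1a\sum_{j=0}^JM_j^{-a}\,\mathbb EL_{A_j}^{1+a}.$$
The equality holds because $\mathbb E[L_{A_J}\mid G,A_j]=L_{A_j}$. Now average over $u$, and use (3) and $M_j\ge M2^{js}/2$:
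$$H\le\frac1a\Big(\frac2M\Big)^a\sum_{j=0}^\infty2^{-j(as-Db)}.$$
The series converges. So for $M$ large in terms of $D,s,\rho$ only, $\sqrt{4\pi H}\le\eta-\rho$. By (4), some labelling satisfies $w(S)\ge\rho\,w(T)$. ∎

## B Proof of Theorem 3.1

### B.1 From Thin Sets to Curves

A *loop at $x$* is a finite sequence $x=y_0,y_1,\dots,y_N=x$ in $\mathbb R^d$. Its *$m$-cost* is $\sum_l|y_{l+1}-y_l|^{1/m}$.

**Lemma B.1.** *Let $m_1\le m_2\le\cdots$ be positive integers with limit $m\le\infty$. For each $i$, let $\Gamma_i$ be a loop at $x$ of $m_i$-cost at most $4^{-i}$. There is $c\in C^m(\mathbb R,\mathbb R^d)$ with $c(0)=x$ that traverses the polygon $\Gamma_i$ during $[2^{-i},2^{1-i}]$. A step of $\Gamma_i$ of length $\Delta$ takes time exactly $2^i\Delta^{1/m_i}$.*

*Proof.* Fix a smooth nondecreasing $\chi\colon[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Traverse each nonzero step in the prescribed time, using a rescaled copy of $\chi$. The total time for $\Gamma_i$ is at most $2^{-i}$. Let $c=x$ at all remaining times.

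Then $c$ is smooth away from $0$. On $[2^{-i},2^{1-i}]$ we have $|c-x|\le4^{-i}$. For $1\le j\le m_i$ we also have $|c^{(j)}|\le C_j2^{-ij}\Delta^{1-j/m_i}\le C_j2^{-ij}$ on each step. So for every finite $j$ with $1\le j\le m$, the derivative $c^{(j)}$ tends to zero at $0$. Hence $c\in C^m$. ∎

Cubes in this appendix are half-open. The *level-$j$ subcubes* of a cube of side $r$ are its dyadic subcubes of side $r2^{-j}$.

**Lemma B.2.** *Let $m\in\mathbb N$ and $0<\rho<1/\sqrt{md}$. There are $s<1/m$ and $C$, depending only on $d,m,\rho$, with the following property. Let $X$ be a centered GP on a finite set $T$, let $Q$ be a cube of side $r$ centered at $x$, and let $\lambda\colon T\to Q$. Then there is $S\subset T$ such that*

- *$w(S)\ge\rho\,w(T)$;*
- *$\lambda(S)$ meets at most $C2^{js}$ level-$j$ subcubes, for every $j$;*
- *some loop at $x$ of $m$-cost at most $Cr^{1/m}$ includes every point of $\lambda(S)$.*

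*Proof.* Choose $s\in(d\rho^2,1/m)$ and apply Theorem 3.2 to the preimages of the subcubes. Order $\lambda(S)$ so that the points of each subcube are consecutive. At most $M2^{js}$ consecutive pairs are first separated at level $j$, and each such pair is at distance at most $\sqrt d\,r2^{1-j}$. Adding $x$ at both ends gives a loop of $m$-cost at most
$$(\sqrt d\,r)^{1/m}\Big(2+M\sum_{j\ge1}2^{js}2^{(1-j)/m}\Big).$$
The series converges because $s<1/m$. ∎

**Lemma B.3.** *Let $X$ be a centered GP on any set $T$, let $\lambda\colon T\to\mathbb R^d$, and let $x\in\lambda(T)$. Put $W=\lim_{r\downarrow0}w(\lambda^{-1}B(x,r))$. For each $m\in\mathbb N$ there is $c\in C^m(\mathbb R,\mathbb R^d)$ with $c(0)=x$ and*
$$w\big(\lambda^{-1}(c([0,\delta]))\big)\ge W/\sqrt{md}\qquad\text{for all }\delta>0.$$
*If $W=\infty$, then $c$ can be taken to be $C^\infty$.*

*Proof.* If $W<\infty$, let $m_i=m$ and $\rho_i\uparrow1/\sqrt{md}$ strictly. If $W=\infty$, let $m_i=i$ and $\rho_i=1/(2\sqrt{id})$. Let $C_i$ be the constant of Lemma B.2 for $(m_i,\rho_i)$.

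First choose cubes $Q_i$ centered at $x$, with sides $r_i$ satisfying $C_ir_i^{1/m_i}\le4^{-i}$. Since $w(\lambda^{-1}Q_i)\ge W$, we can then choose finite sets $T_i\subset\lambda^{-1}Q_i$ with $w(T_i)\ge(1-1/i)W$ in the first case, and $w(T_i)\ge i/\rho_i$ in the second.

Lemma B.2 gives sets $S_i$ with $w(S_i)\ge\rho_iw(T_i)$, and loops that Lemma B.1 joins into a curve $c$. For each $\delta>0$, the set $c([0,\delta])$ contains $\lambda(S_i)$ for all large $i$. ∎

When $x\in O$, we restrict these curves to a neighbourhood of $0$ that is mapped into $O$.

### B.2 Proof of Proposition 3.1

Let $\mathcal H\subset L^2$ be the closed span of the variables $f(x)$. For $\xi\in\mathcal H$ put $h_\xi(x)=\mathbb E[\xi f(x)]$. Fix $\epsilon\in(0,\gamma)$.

For every smooth curve $c$, (G1) and (G2) show that $t\mapsto f(c(t))$ is a $C^{n,\epsilon}_{\rm loc}$ map into $\mathcal H$. Hence $h_\xi\circ c\in C^{n,\epsilon}_{\rm loc}$, and (R1) gives $h_\xi\in C^{n,\epsilon}_{\rm loc}(O)$.

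By the closed graph theorem, $\xi\mapsto h_\xi$ is bounded into $C^{n,\epsilon}(B)$ for each closed ball $B\subset O$. So for $|\alpha|\le n$ there are locally $\epsilon$-Hölder maps $f_\alpha\colon O\to\mathcal H$ with $\partial^\alpha h_\xi(x)=\mathbb E[\xi f_\alpha(x)]$. Taking first $\xi=f(y)$ and then $\xi=f_\alpha(x)$ yields
$$\partial_x^\alpha\partial_y^\beta k(x,y)=\mathbb E[f_\alpha(x)f_\beta(y)].$$
By Cauchy–Schwarz, the hypotheses of (R3) hold. ∎

### B.3 Proof of the Theorem

**Necessity.** Proposition 3.2 excludes $m=\infty$ when $\gamma=0$. Proposition 3.3 excludes the combination $p=1$, $m\ge2$ when $n+\gamma>0$. These are all the negative cases, since $n\ge1$ forces $m\ge2$.

**Sufficiency.** Increasing $p$ or decreasing $m$ strengthens the hypothesis on $f$, because a test map can be composed with a coordinate projection. So four cases remain.

**Case 1: $n=\gamma=0$, $p=1$, $m<\infty$.** Any sequence converging to $x\in O$ has a subsequence $(x_i)$ for which the loops $(x,x_i,x)$ satisfy the hypothesis of Lemma B.1. Sample continuity along the resulting curve, with (G1), gives $f(x_i)\to f(x)$ in $L^2$. Thus $k$ is continuous.

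By (G3), $f\circ c$ has zero oscillation for every $C^m$ curve $c$. By Lemma B.3, so does $f$. Applying (G3) again, $f$ has continuous samples.

For the next two cases, fix a finite set $V$ of unit vectors that contains the coordinate vectors. By polarisation, we can choose $V$ so that every $\partial^\alpha$ with $|\alpha|=j\le n+1$ is a linear combination of the directional derivatives $\partial_v^j$, $v\in V$. For a curve $c$ and $v\in V$, define the surface
$$\varphi_{c,v}(u,t)=c(t)+uv$$
on the open set where it takes values in $O$.

**Case 2: $n\ge1$, $\gamma=0$, $p=2$, $m<\infty$.** Fix $v\in V$. The process has $C^n$ samples along lines. So by (G1), for $0\le j\le n$ and $x\in O$, the limit
$$g_j(x)=\lim_{h\to0}h^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jlf(x+lhv)$$
exists in $L^2$. It defines a centered GP $g_j$, with $g_0=f$.

For a $C^m$ curve $c$, the process $g_j\circ c$ has the law of $\partial_u^jF(0,\cdot)$, where $F$ is a $C^n$ construction of $f\circ\varphi_{c,v}$. It therefore has continuous samples. By Case 1, we may take all the $g_j$ to have continuous paths on $O$.

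Along a fixed line in direction $v$, the $g_j$ have the joint law of the successive derivatives of a $C^n$ construction of $f$ on that line. So for $1\le j\le n$ and each segment $[x,x+hv]\subset O$, almost surely
$$g_{j-1}(x+hv)-g_{j-1}(x)=\int_0^hg_j(x+uv)\,du.$$
By continuity, this holds almost surely for all such segments at once. Hence $\partial_v^jf=g_j$. By the choice of $V$, all distributional derivatives of $f$ of order at most $n$ are continuous. So $f\in C^n(O)$ almost surely.

**Case 3: $\gamma>0$, $p=2$, $m=\infty$.** By Proposition 3.1 we may take $f$ to have $C^n$ paths. Fix $x\in O$, $v\in V$ and $R>0$ with $B(x,3R)\subset O$. On $T=B(x,R)\times[0,R]$ define $\lambda(y,h)=y$ and
$$X_{(y,h)}=\frac{\partial_v^nf(y+hv)-\partial_v^nf(y)}{h^\gamma}\quad(h>0),\qquad X_{(y,0)}=0.$$

Suppose that $W=\infty$ in Lemma B.3, and let $c$ be the smooth curve it provides. Take $\delta$ with $c([0,\delta])\subset B(x,R)$. For $t\in[0,\delta]$, the variables $X_{(c(t),h)}$ are Hölder quotients of $\partial_u^n(f\circ\varphi_{c,v})$ on the compact set $[0,R]\times[0,\delta]$. By hypothesis they are almost surely bounded, so by (G2) they have finite width. This contradicts the choice of $c$.

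Hence $X$ has finite width on $B(x,r)\times[0,R]$ for some $r>0$. The process $X$ is symmetric, includes the zero variable, and is continuous for $h>0$. It is therefore almost surely bounded on this set.

Cover $O$ by countably many such balls. Almost surely, for every $v\in V$, the function $\partial_v^nf$ is locally uniformly $\gamma$-Hölder in direction $v$. If $\gamma<1$, (R2) finishes the proof. If $\gamma=1$, the distributions $\partial_v^{n+1}f$ are locally bounded. Then so are all derivatives of order $n+1$, and $f\in C^{n,1}_{\rm loc}$.

**Case 4: $n=0$, $\gamma>0$, $p=m=1$.** By Case 1 we may take $f$ to have continuous paths. Fix $x\in O$, and let $Q\subset O$ be a cube of side $r$ centered at $x$. A *level-$j$ edge* is an ordered pair $e=(y,y')$ of neighbouring points of the dyadic grid of mesh $r2^{-j}$ in $Q$. Let $T_Q$ be the set of edges of all levels, and put
$$X_e=\frac{f(y')-f(y)}{|y'-y|^\gamma},\qquad\lambda(e)=\frac{y+y'}2.$$

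It suffices to find one such $Q$ with $w(T_Q)<\infty$. In that case $\sup_e|X_e|<\infty$ almost surely, so $f$ is $\gamma$-Hölder on $Q$. For $\gamma<1$ this is the usual dyadic chaining, and for $\gamma=1$ it follows by summing along grid paths.

Suppose instead that $w(T_Q)=\infty$ for every such $Q$. Apply Lemma B.2, with $m=1$ and $\rho=1/(2\sqrt d)$, to a finite subset of $T_Q$. This gives sets $S$ of arbitrarily large width.

A level-$j$ subcube contains the midpoints of at most $2d$ level-$j$ edges. So the edges in $S$ have total length at most $\sum_j2dC2^{js}r2^{-j}\le C'r$. For each $e=(y,y')\in S$, insert the detour $\lambda(e),y,y',\lambda(e)$ into the loop. The new loop has every edge of $S$ as a step. Its length is at most $C''r$, where $C''$ depends only on $d$.

For each $i$, carry this out with $C''r\le4^{-i}$ and a set $S_i$ with $w(S_i)\ge4^i$. Join the loops by Lemma B.1 into a $C^1$ curve $c$. Across the step $e\in S_i$, the Hölder quotient of $f\circ c$ equals $2^{-i\gamma}X_e$. So the $\gamma$-Hölder constant of $f\circ c$ on $[0,1]$ has expectation at least $2^i$ for every $i$. This contradicts the hypothesis and (G2). ∎

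## C Proofs in Examples

Fix $x_0\in O$ and disjoint closed cubes $Q_i\subset O\setminus\{x_0\}$ that shrink to $x_0$. Fix $\psi\in C_c^\infty(B(0,1))$ with $0\le\psi\le1=\psi(0)$. Both examples have the form
$$f=\sum_if_i,\qquad f_i(x)=a_i\,\varepsilon_i^{\,n+\gamma}\sum_{z\in E_i}\xi_z\,\psi\Big(\frac{x-z}{\varepsilon_i}\Big).\tag{5}$$
Here the $\xi_z$ are independent standard Gaussians, and $E_i$ is a set of $N_i$ points. The radius $\varepsilon_i\le1/i$ is small enough that the closed balls $\bar B(z,\varepsilon_i)$, $z\in E_i$, are disjoint and lie in $Q_i$.

The paths of $f$ are smooth away from $x_0$. So any continuous modification of $f$ almost surely agrees with $f$ on $O\setminus\{x_0\}$.

### C.1 Proofs of Proposition 3.2 and Theorem 4.1(3)

Put $\theta(p,m)=p/(p+m(d-p))$.

**Lemma C.1.** *One can choose $E_i$ and $\varepsilon_i$, with $N_i\ge e^i$, so that the following holds for all $1\le p<d$ and $1\le m\le i$. The image of any $\varphi\colon[0,1]^p\to\mathbb R^d$ with $\|\varphi\|_{C^m}\le i$ meets at most $N_i^{\theta(p,m)+1/i}$ of the balls $B(z,\varepsilon_i)$, $z\in E_i$.*

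*Proof.* Take $N$ independent uniform points in $Q_i$. Fix $p$ and $m$, and put $\theta=\theta(p,m)$ and $\delta=N^{-m/(p+m(d-p))}$. Then $\delta^{-p/m}=N\delta^{d-p}=N^\theta$. The constants $C$ below do not depend on $N$.

By the Kolmogorov–Tikhomirov bound [23, Theorem 2.7.1], the class of admissible maps contains a $\delta$-net for the uniform norm of size at most $\exp(C\delta^{-p/m})$. The maps are uniformly Lipschitz, so the $2\delta$-neighbourhood of each image has volume at most $C\delta^{d-p}$.

The number of points in such a neighbourhood is binomial with mean at most $CN^\theta$. For large $N$, it exceeds $K=N^{\theta+1/i}$ with probability at most $(eCN^\theta/K)^K\le e^{-K}$. A union bound over the net gives a failure probability of at most $\exp(CN^\theta-N^{\theta+1/i})$, which tends to zero.

So for large $N$, one configuration works for all of the finitely many pairs $(p,m)$. Take $\varepsilon_i$ smaller than all the corresponding values of $\delta$. ∎

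Use these sets in (5), with $\gamma=0$ and $a_i=(2\log N_i)^{-1/2}$.

*The process does not have $C^n$ samples.* The function $\partial_1^nf$ vanishes on $\partial Q_i$. On the other hand, in probability,
$$\sup_{Q_i}|\partial_1^nf|=\|\partial_1^n\psi\|_\infty\,a_i\max_{z\in E_i}|\xi_z|\longrightarrow\|\partial_1^n\psi\|_\infty>0.$$
This is incompatible with almost sure continuity of $\partial_1^nf$ at $x_0$.

*The pullbacks do.* Suppose that $E_i'\subset E_i$ and $|E_i'|\le N_i^{\theta+1/i}$ for all large $i$. Put $Y_i=a_i\max_{z\in E_i'}|\xi_z|$, with $Y_i=0$ if $E_i'$ is empty. For large $i$ and $u>0$, the Gaussian tail bound gives
$$\mathbb P\big(Y_i>\sqrt{\theta+1/i}+u\big)\le N_i^{-u^2}\le e^{-iu^2}.$$
The Borel–Cantelli lemma and integration in $u$ yield
$$\limsup_iY_i\le\sqrt\theta\ \text{ almost surely},\qquad\lim_{I\to\infty}\mathbb E\sup_{i\ge I}Y_i\le\sqrt\theta.\tag{6}$$

Let $\varphi$ be a $(p,\infty)$-map with $p<d$. Restrict it to a closed cube in its domain, rescaled to $[0,1]^p$. Let $E_i'$ be the set of centres of the balls that it meets. By Lemma C.1, (6) applies with $\theta=\theta(p,m)$ for every $m$. Hence $Y_i\to0$ almost surely.

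The functions $f_i\circ\varphi$ have disjoint supports, and $\|f_i\circ\varphi\|_{C^n}\le C_\varphi Y_i$. So their sum converges in $C^n$ almost surely. The interiors of countably many such cubes cover the domain, which proves Proposition 3.2.

*The oscillations.* Now take $n=0$ and $x_0=x$. The kernel is continuous, because the variance on $Q_i$ is at most $a_i^2\to0$. Since $w_f(E_i)\to1$, we have $\operatorname{osc}_f(x_0)\ge1$. Equality follows from (6) with $E_i'=E_i$ and $\theta=1$.

Let $c$ be a $C^m$ curve with $c(0)=x_0$, and define $E_i'$ from its restriction to a compact interval around $0$. Then (6) applies with $\theta=\theta(1,m)=1/(1+m(d-1))$. For each $I$, a short enough arc of $c$ around $0$ avoids $Q_1,\dots,Q_{I-1}$, so $|f\circ c|\le\sup_{i\ge I}Y_i$ on that arc. Hence $\operatorname{osc}_{f\circ c}(0)\le\sqrt{\theta(1,m)}$, which proves Theorem 4.1(3). ∎

### C.2 Proof of Proposition 3.3

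In (5), let $i$ run over $2,4,8,\dots$, and take $N_i=2^i$ and $a_i=i^{-1/2}\log i$.

Choose $N_i$ points in the unit ball, no three of them collinear. There is $\kappa_i>0$ such that no line passes within distance $\kappa_i$ of three of these points. Obtain $E_i$ by scaling this set by $\ell_i$ and translating it to the centre of $Q_i$. Put $\varepsilon_i=\ell_i^2$. Choose $\ell_i$ so small that the requirements following (5) hold and
$$(32i^3+1)\,\ell_i<\kappa_i.\tag{7}$$

*The process does not have samples in $C^{n,\gamma}_{\rm loc}$.* By scaling, $\|f\|_{C^{n,\gamma}(Q_i)}$ is at least a fixed positive multiple of $a_i\max_{z\in E_i}|\xi_z|$. This tends to infinity in probability.

*The pullbacks do.* It suffices to consider a $C^m$ map $c\colon[0,1]\to O$ and indices $i\ge\|c''\|_\infty$. Call $z\in E_i$ *fast* if there is a time $t_0$ with $c(t_0)\in B(z,\varepsilon_i)$ and $|c'(t_0)|\ge1/i$. Otherwise call it *slow*.

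We claim that there are at most $4i^2$ fast points. Divide $[0,1]$ into $2i^2$ equal intervals, and consider one that contains such a time $t_0$. On this interval $|c'(t)-c'(t_0)|\le1/(2i)$, so $|c(t)-c(t_0)|\ge|t-t_0|/(2i)$.

The union of the balls has diameter at most $4\ell_i$. So whenever $c(t)$ lies in a ball during this interval, $|t-t_0|\le8i\ell_i$. By Taylor's theorem, the centre of that ball is within $(32i^3+1)\ell_i^2$ of the tangent line at $t_0$. By (7), at most two balls are met during the interval, which proves the claim.

Put $b_z=\varepsilon_i^{n+\gamma}\psi((c-z)/\varepsilon_i)$. The chain rule gives
$$\|b_z^{(j)}\|_\infty\le C\varepsilon_i^{\,n+\gamma-j},\qquad0\le j\le n+1,$$
with $C$ independent of $i$ and $z$. For slow $z$ and $j\ge1$, this bound improves by a factor $1/i$. Indeed, the term with $j$ derivatives on $\psi$ carries the factor $|c'|^j\le1/i$, and every other term carries an additional factor $\varepsilon_i\le1/i$.

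The $b_z$ have disjoint supports. We estimate the sums over fast and slow points separately. When $\gamma>0$, we apply the interpolation inequality $[g]_\gamma\le2\|g\|_\infty^{1-\gamma}\|g'\|_\infty^\gamma$ for the Hölder seminorm to their $n$th derivatives. With $\beta=\min(1,n+\gamma)>0$, this gives
$$\|f_i\circ c\|_{C^{n,\gamma}}\le Ca_i\Big(\max_{z\text{ fast}}|\xi_z|+i^{-\beta}\max_{z\in E_i}|\xi_z|\Big).$$
The expectation of the right-hand side is at most $C\big(i^{-1/2}(\log i)^{3/2}+i^{-\beta}\log i\big)$, which is summable over powers of two. So $\sum_if_i\circ c$ converges in $C^{n,\gamma}([0,1])$ almost surely. ∎
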